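\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\begin{document}

\title{A Single-Kernel Stability Proof for Hyperbolic PIDE-ODE Systems with Distributed Interconnection and a Known Constant Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Cao, Xu, and Liu on a scalar first-order hyperbolic partial integro-differential equation (PIDE) that drives an ordinary differential equation (ODE) through a distributed term. The theorem states that their backstepping--forwarding controller is exponentially stabilizing for every known constant input delay, provided that the ODE obtained by forwarding is stabilizable. We attach the delay line to the PIDE and extend the coefficients by zero, which produces a plant without delay. For this plant, the product rule along characteristics justifies backstepping with no regularity across characteristics. The three kernels of the original controller are blocks of one kernel, obtained from one contraction. The stability proof uses no jump amplitudes, interface terms, or case distinctions on the delay. It includes well-posedness of the closed loop and requires only bounded measurable coefficients.
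\end{abstract}

\begin{IEEEkeywords}
Backstepping, forwarding, input delay, hyperbolic PIDE-ODE system, measurable kernel, boundary control
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{yperbolic} equations model transport in channels, pipelines, and road networks~\cite{bastin}. The transported quantity often drives a finite-dimensional device, and the control often reaches the boundary late. This leads to cascades of a delay, a hyperbolic partial integro-differential equation (PIDE), and an ordinary differential equation (ODE).

Krstic and Smyshlyaev~\cite{ks} developed backstepping for first-order hyperbolic PIDEs and for ODEs with actuator delay. Bekiaris-Liberis and Krstic~\cite{blk} combined backstepping with forwarding to handle a distributed effect on an ODE. Cao, Xu, and Liu~\cite{cxl} treated a possibly unstable PIDE, a distributed interconnection, and an input delay together. Their main result, \cite[Theorem~4]{cxl}, is exponential stability of the closed loop in the $L^2$ norm, under a stabilizability assumption.

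The designs for delayed PIDEs in~\cite{wqk,zq,cxl} use one transformation for the PIDE and another for the delay line. The second has a kernel on a square, with two boundary conditions that may disagree at a corner. Zhong and Qi~\cite{zq}, who also allow a state delay, construct this kernel on a partition that grows with the input delay. In~\cite{cxl}, it is constructed by a coupled iteration on two branches. Its jump is then computed, its piecewise differentiability is established, and the resulting interface terms are shown to cancel, with three cases according to the size of the delay. This cancellation is identified there as the main technical difficulty.

Several known tools suggest another route. Delay lines have been placed on an interval adjacent to the plant in~\cite{krstic09,wk}, as separate subsystems. Kernel jumps along characteristics appear in~\cite{hvdk}. Backstepping with bounded coefficients and fixed-point constructions of kernels are surveyed in~\cite{ho}, and an operator formulation for PIDEs is given in~\cite{cho}. Integration of a kernel along diagonals to solve a commutator equation is classical for Volterra operators~\cite{freeman}, and exponentially weighted norms go back to Bielecki~\cite{bielecki}. We use these ideas, but no result of these papers is needed in our proofs.

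This paper reproves \cite[Theorem~4]{cxl} for the same controller. The controller, the forwarding step, and the target dynamics are those of~\cite{cxl}. The simplification has two parts.

First, we regard the PIDE and the delay line as one PIDE of the type studied in~\cite{ks}, whose coefficients vanish on the added interval. The three kernel problems of~\cite{cxl} become one integral equation on one triangle. The corner with two boundary conditions disappears, and with it the two-branch iteration.

Second, we verify the backstepping transformation without differentiating the kernel across characteristics. The discontinuous coefficients therefore cost nothing, and no interface term arises. The same formula yields existence and uniqueness of closed-loop solutions, and the $C^1$ hypotheses of~\cite{cxl} are not needed.

Section~\ref{sec:problem} describes the plant. Section~\ref{sec:main} contains the whole stability proof. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The appendix recovers the kernel regularity and jump formulas of~\cite{cxl}, which the stability proof does not use.

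\begin{notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal T_\ell=\{(x,y):0\le y\le x\le\ell\}$. Measurable means Borel measurable. For a bounded scalar function $\varphi$, we set $\bar\varphi=\sup|\varphi|$. Constants denoted by $C$ do not depend on time or on the state.
\end{notation}

\section{Problem Formulation}\label{sec:problem}

Let $\lambda>0$, $D>0$, and $A\in\mathbb R^{n\times n}$. Let $\mathcal B:[0,1]\to\mathbb R^n$, $m:[0,1]\to\mathbb R$, and $f:\mathcal T_1\to\mathbb R$ be bounded and measurable. The plant of~\cite{cxl} is
\begin{subequations}\label{plant}
\begin{align}
\dot X(t)&=AX(t)+\int_0^1\mathcal B(x)u(x,t)\,dx,\label{pX}\\
u_t(x,t)&=\lambda u_x(x,t)+m(x)u(0,t)+\int_0^xf(x,y)u(y,t)\,dy,\label{pu}\\
Dv_t(x,t)&=v_x(x,t),\label{pv}\\
u(1,t)&=v(0,t),\qquad v(1,t)=U(t),\label{pbc}
\end{align}
\end{subequations}
for $x\in(0,1)$. The state $v(x,t)=U(t-D+Dx)$ stores the input history, so that $u(1,t)=U(t-D)$. The state space is $\mathcal H=\mathbb R^n\times L^2(0,1)\times L^2(0,1)$, and the squared norm of the state is
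\begin{equation}
\Psi(t)=\|X(t)\|^2+\|u(\cdot,t)\|_{L^2}^2+\|v(\cdot,t)\|_{L^2}^2.
\end{equation}

Suppose that $U$ is given by a state feedback. A \emph{regular solution} is a curve in $C^1([0,\infty);\mathcal H)$ such that, for every $t$, the functions $u(\cdot,t)$ and $v(\cdot,t)$ lie in $H^1(0,1)$ and \eqref{plant} holds. A \emph{solution} is a limit of regular solutions in $\mathcal H$, uniform on bounded time intervals. These are the usual classical and mild solutions.

\section{Main Results}\label{sec:main}

We first recall the forwarding step. We then construct the controller from a single kernel and solve the closed loop explicitly.

\subsection{Distributed-to-Boundary Reduction}

As in~\cite{cxl}, consider the problem
\begin{equation}\label{g}
\lambda g'(x)=\mathcal B(x)-Ag(x)+\int_x^1g(y)f(y,x)\,dy\quad\text{a.e.},\qquad g(1)=0,
\end{equation}
and set
\begin{equation}\label{ZB}
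Z(t)=X(t)+\int_0^1g(x)u(x,t)\,dx,\qquad B=\int_0^1g(x)m(x)\,dx-\lambda g(0).
\end{equation}

\begin{lemma}\label{lem:g}
Problem \eqref{g} has a unique Lipschitz solution $g:[0,1]\to\mathbb R^n$. In the definition of a regular solution, \eqref{pX} may be replaced by
\begin{equation}\label{Z}
\dot Z(t)=AZ(t)+Bu(0,t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Problem \eqref{g} is equivalent to
\[
g(x)=\frac1\lambda\int_x^1\Big[Ag(z)-\mathcal B(z)-\int_z^1g(y)f(y,z)\,dy\Big]dz.
\]
On $C([0,1];\mathbb R^n)$ with the norm $\sup_xe^{\theta x}\|g(x)\|$, $\theta>0$, the right-hand side has Lipschitz constant at most $(\|A\|+\bar f)/(\lambda\theta)$. For large $\theta$ it is a contraction, which gives $g$. If \eqref{pu} holds, integration by parts, Fubini's theorem, and \eqref{g} give
\[
\int_0^1g(x)u_t(x,t)\,dx=Bu(0,t)+\int_0^1\big[Ag(x)-\mathcal B(x)\big]u(x,t)\,dx.
\]
Adding this identity to \eqref{pX} gives \eqref{Z}, and subtracting it from \eqref{Z} gives \eqref{pX}.
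\end{IEEEproof}

The following assumption is that of~\cite{cxl}.

\begin{assu}\label{ass}
The pair $(A,B)$ is stabilizable, and $K\in\mathbb R^{1\times n}$ is any gain for which $A_c=A+BK$ is Hurwitz.
\end{assu}

\subsection{Backstepping-based Controller Design}

Put $a=\lambda D$, $L=1+a$, and $\gamma(x)=Ke^{Ax/\lambda}$. The controller \cite[(27)]{cxl} is
\begin{equation}\label{U}
U(t)=\gamma(L)Z(t)+\int_0^1K^{21}(1,y)u(y,t)\,dy+\int_0^1K^{22}(1,y)v(y,t)\,dy.
\end{equation}
The kernels $K^{11}$ and $K^{22}$ on $\mathcal T_1$, and $K^{21}$ on $[0,1]^2$, are specified by
\begin{subequations}\label{three}
\begin{align}
\lambda(\partial_x+\partial_y)K^{11}(x,y)&=\int_y^xK^{11}(x,\xi)f(\xi,y)\,d\xi-f(x,y),\label{t1}\\
(\partial_x+a\partial_y)K^{21}(x,y)&=D\int_y^1K^{21}(x,\xi)f(\xi,y)\,d\xi,\label{t2}\\
(\partial_x+\partial_y)K^{22}(x,y)&=0,\label{t3}\\
\lambda K^{11}(x,0)&=\int_0^xK^{11}(x,\xi)m(\xi)\,d\xi+\gamma(x)B-m(x),\label{t4}\\
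\lambda K^{21}(x,0)&=\int_0^1K^{21}(x,\xi)m(\xi)\,d\xi+\gamma(1+ax)B,\label{t5}\\
K^{21}(0,y)&=K^{11}(1,y),\qquad K^{22}(x,0)=aK^{21}(x,1).\label{t6}
\end{align}
\end{subequations}
This is \cite[(22)]{cxl} with its two ODEs solved; the function called $\delta(x)$ there is $\gamma(1+ax)$.

A solution of \eqref{three} is a triple of bounded measurable kernels satisfying the equations along characteristics. That is, on all but finitely many characteristics of its equation, each kernel is absolutely continuous, starts from its boundary value, and satisfies the equation almost everywhere. We identify solutions that differ on finitely many characteristics, since they give the same controller. This notion includes the piecewise $C^1$ kernels of~\cite{cxl}, whose jumps lie on characteristics.

We now join $u$ and $v$ into one function on $(0,L)$ by
\begin{equation}\label{glue}
w(x,t)=u(x,t),\qquad w(1+ax,t)=v(x,t),\qquad 0<x<1,
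\end{equation}
and we set $m(x)=0$ and $f(x,y)=0$ for $x>1$. Then $w\in H^1(0,L)$ exactly when $u,v\in H^1(0,1)$ and $u(1)=v(0)$. Equations \eqref{pu} and \eqref{pv} become the single equation
\begin{equation}\label{w}
w_t=\mathcal Pw,\qquad \mathcal Pw=\lambda w'+m\,w(0)+\mathcal Fw,\qquad(\mathcal Fw)(x)=\int_0^xf(x,y)w(y)\,dy,
\end{equation}
with the undelayed input $w(L,t)=U(t)$.

For a bounded measurable function $k$ on $\mathcal T_L$, define
\begin{align}
b_k(x)&=\int_0^xk(x,\xi)m(\xi)\,d\xi+\gamma(x)B-m(x),\label{b}\\
c_k(x,y)&=\int_y^xk(x,\xi)f(\xi,y)\,d\xi-f(x,y).\label{c}
\end{align}
The kernel problem for the joined plant is $\lambda(\partial_x+\partial_y)k=c_k$ with $\lambda k(x,0)=b_k(x)$. We use it in the integrated form
\begin{equation}\label{k}
\lambda k(x,x-s)=b_k(s)+\int_s^xc_k(z,z-s)\,dz,\qquad0\le s\le x\le L.
\end{equation}

\begin{theorem}\label{thm:k}
Equation \eqref{k} has a unique bounded measurable solution $k$. The unique solution of \eqref{three} consists of its blocks
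\begin{equation}\label{blocks}
K^{11}(x,y)=k(x,y),\qquad K^{21}(x,y)=k(1+ax,y),\qquad K^{22}(x,y)=a\,k(1+ax,1+ay).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The bounded measurable functions on $\mathcal T_L$ form a Banach space under the norm $\sup e^{-\theta(x-y)}|k(x,y)|$, $\theta>0$. If $k-\tilde k$ has norm $N$, then
\[
|b_k(s)-b_{\tilde k}(s)|\le\frac{\bar mN}{\theta}e^{\theta s},\qquad
|c_k(z,z-s)-c_{\tilde k}(z,z-s)|\le\frac{\bar fN}{\theta}e^{\theta s}.
\]
Hence \eqref{k} is the fixed-point equation of a contraction when $\lambda\theta>\bar m+L\bar f$. This proves the first claim.

The second claim is a change of variables. Under \eqref{blocks}, all characteristics become segments of the lines $x-y=s$. Since $m$ and $f$ vanish for $x>1$, equations \eqref{t1}--\eqref{t3} become $\lambda(\partial_x+\partial_y)k=c_k$ on the regions $x<1$, $y<1<x$, and $y>1$, respectively. Conditions \eqref{t4} and \eqref{t5} become $\lambda k(x,0)=b_k(x)$. Conditions \eqref{t6} say that $k$ is continuous along a line $x-y=s$ where it crosses $x=1$ and $y=1$. Thus \eqref{three} is equivalent to \eqref{k} for all but finitely many $s$. Changing $k$ on finitely many such lines affects neither $b_k$ nor $c_k$. We may therefore redefine it there by \eqref{k}, and the first claim applies.
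\end{IEEEproof}

Define
\begin{equation}
(\mathcal Kw)(x)=\int_0^xk(x,y)w(y)\,dy,\qquad\mathcal V=I-\mathcal K.
\end{equation}
By \eqref{glue} and \eqref{blocks}, the controller \eqref{U} is exactly
\begin{equation}\label{U1}
U(t)=\gamma(L)Z(t)+\big(\mathcal Kw(\cdot,t)\big)(L).
\end{equation}
The next lemma replaces the interface analysis of~\cite{cxl}. Its proof differentiates $k$ only in the direction in which \eqref{k} makes it Lipschitz.

\begin{lemma}\label{lem:V}
The operator $\mathcal V$ is bounded and boundedly invertible on $L^2(0,L)$ and on $H^1(0,L)$. For every $w\in H^1(0,L)$,
\begin{equation}\label{key}
\lambda(\mathcal Vw)'=\mathcal V\mathcal Pw-\gamma B\,w(0).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $w\in H^1(0,L)$ and fix $s$. Both $k(x,x-s)$ and $w(x-s)$ are absolutely continuous in $x\in[s,L]$. By \eqref{k} and the product rule,
\[
\lambda k(x,x-s)w(x-s)=b_k(s)w(0)+\int_s^x\big[c_k(z,z-s)w(z-s)+\lambda k(z,z-s)w'(z-s)\big]dz.
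\]
Integrate over $s\in(0,x)$, exchange the integrals, and put $y=z-s$. For every $x\in[0,L]$, this gives
\begin{equation}\label{Kw}
\lambda(\mathcal Kw)(x)=\int_0^x\Big[b_k(z)w(0)+\int_0^zc_k(z,y)w(y)\,dy+\lambda(\mathcal Kw')(z)\Big]dz.
\end{equation}
In particular, $\mathcal Kw\in H^1(0,L)$. By \eqref{b}, we have $b_k=\gamma B-\mathcal Vm$. By \eqref{c}, the inner integral in \eqref{Kw} equals $-(\mathcal V\mathcal Fw)(z)$. Therefore
\[
\lambda w'-\lambda(\mathcal Kw)'=\mathcal V\big(\lambda w'+m\,w(0)+\mathcal Fw\big)-\gamma B\,w(0),
\]
which is \eqref{key}.

For invertibility, note that $(\mathcal Kw)(0)=0$. The boundedness of $k$ and formula \eqref{Kw} give
\[
|(\mathcal Kw)(x)|\le C\int_0^x|w|,\qquad|(\mathcal Kw)'(x)|\le C\Big(|w(0)|+\int_0^x|w'|\Big),
\]
for $w\in L^2$ and $w\in H^1$, respectively. Give these two spaces the equivalent norms $\|e^{-\theta x}w\|_{L^2}$ and $|w(0)|+\|e^{-\theta x}w'\|_{L^2}$. We have $\|e^{-\theta x}\|_{L^2}\le\theta^{-1/2}$, and Young's convolution inequality gives $\|e^{-\theta x}\int_0^x|\varphi|\,\|_{L^2}\le\theta^{-1}\|e^{-\theta x}\varphi\|_{L^2}$. For large $\theta$, the operator $\mathcal K$ is therefore a contraction on both spaces, and $I-\mathcal K$ is boundedly invertible on both.
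\end{IEEEproof}

The jumps found in \cite[Theorem~2]{cxl} come from the term $-m(s)$ in \eqref{k}, because the extended coefficient drops from $m(1)$ to $0$ at $s=1$. We record this for comparison only.

\begin{proposition}\label{prop}
Suppose that the original coefficients satisfy $m\in C^1([0,1])$ and $f\in C^1(\mathcal T_1)$. Then $k(x,y)+m(x-y)/\lambda$ is continuous on $\mathcal T_L$. On each region cut out by the lines $x=1$, $x-y=1$, and $x-y=2$, the kernel $k$ extends to a $C^1$ function on the closure. In particular, $K^{11}$ is $C^1$. As $x$ increases, $K^{21}$ jumps by $m(1)/\lambda$ across $y=ax$ and, if $a>1$, $K^{22}$ jumps by $Dm(1)$ across $x-y=1/a$.
\end{proposition}

\begin{IEEEproof}
The proof is given in the appendix.
\end{IEEEproof}

\subsection{Stability Analysis}

The following theorem contains \cite[Theorem~4]{cxl}.

\begin{theorem}\label{thm:main}
Let $\lambda,D>0$, let $\mathcal B$, $m$, and $f$ be bounded and measurable, and let Assumption~\ref{ass} hold. For every initial state in $\mathcal H$, system \eqref{plant} with the controller \eqref{U} has a unique solution. For every $\sigma$ with
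\[
0<\sigma<\sigma_*:=-2\max\{\operatorname{Re}\mu:\mu\text{ is an eigenvalue of }A_c\},
\]
there is a constant $\tilde c$, independent of the initial state, such that
\begin{equation}\label{decay}
\Psi(t)\le\tilde c\,e^{-\sigma t}\Psi(0),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Set $\omega=\mathcal Vw-\gamma Z$. By Lemma~\ref{lem:V}, the map $(X,u,v)\mapsto(Z,\omega)$ is an isomorphism of $\mathcal H$ onto $\mathbb R^n\times L^2(0,L)$: one recovers $w=\mathcal V^{-1}(\omega+\gamma Z)$, and then $X$ from \eqref{ZB}. The same lemma shows that $\omega\in H^1$ if and only if $w\in H^1$.

Consider any $C^1$ curve in $\mathcal H$ with $w(\cdot,t)\in H^1(0,L)$ for all $t$. Identity \eqref{key} and $\lambda\gamma'=\gamma A$ give
\begin{equation}\label{defect}
\omega_t-\lambda\omega_x=\mathcal V(w_t-\mathcal Pw)-\gamma\big(\dot Z-AZ-Bw(0,t)\big).
\end{equation}
Moreover, $\omega(0,t)=w(0,t)-KZ(t)$, and \eqref{U1} gives $\omega(L,t)=w(L,t)-U(t)$. By Lemma~\ref{lem:g} and the injectivity of $\mathcal V$, the curve is a regular solution of the closed loop if and only if
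\begin{equation}\label{target}
\dot Z=A_cZ+B\omega(0,t),\qquad\omega_t=\lambda\omega_x,\qquad\omega(L,t)=0.
\end{equation}

System \eqref{target} has exactly one regular solution for each initial state $(Z_0,\omega_0)$ with $\omega_0\in H^1(0,L)$ and $\omega_0(L)=0$. With $T=L/\lambda$ and $\omega_0$ extended by zero beyond $L$, it is
\begin{equation}\label{explicit}
\omega(x,t)=\omega_0(x+\lambda t),\qquad
Z(t)=e^{A_ct}Z_0+\int_0^{\min\{t,T\}}e^{A_c(t-\tau)}B\,\omega_0(\lambda\tau)\,d\tau.
\end{equation}
The norm $\|\omega(\cdot,t)\|_{L^2}$ is nonincreasing and vanishes for $t\ge T$. Since $\|e^{A_ct}\|\le Ce^{-\sigma t/2}$, the Cauchy--Schwarz inequality yields
\[
\|Z(t)\|+\|\omega(\cdot,t)\|_{L^2}\le Ce^{-\sigma t/2}\big(\|Z_0\|+\|\omega_0\|_{L^2}\big).
\]
The isomorphism turns this into \eqref{decay} for regular solutions. It also shows that their initial states are dense in $\mathcal H$. Applying \eqref{decay} to differences of regular solutions and passing to the limit gives existence, uniqueness, and \eqref{decay} for every initial state.
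\end{IEEEproof}

\begin{remark}
For a fixed gain $K$, the threshold $\sigma_*$ does not depend on $D$, although $\tilde c$ may. No rate above $\sigma_*$ is possible, as the choice $\omega_0=0$ in \eqref{explicit} shows. The finite-time extinction of the transport states was already observed in~\cite{cxl}, where the stated rate, at most $1/(2D)$, comes from a Lyapunov functional.
\end{remark}

\begin{remark}
For a regular solution with any input, \eqref{defect} gives $\omega(L,t)=\omega(0,t+T)$. Thus \eqref{U} selects the input for which $u(0,t+T)=KZ(t+T)$, where $T=D+1/\lambda$ is the total travel time. See~\cite{sac} for predictive designs of this kind for hyperbolic PDE-ODE systems.
\end{remark}

\section{Example}\label{sec:example}

The following example can be solved by hand. Take $n=1$, $A=0$, $\lambda=D=1$, $f=0$, and $\mathcal B=m=1$ on $[0,1]$. Then $g(x)=x-1$ and $B=1/2$, and the gain $K=-2$ gives $A_c=-1$. Since $c_k=0$, the kernel has the form $k(x,y)=b(x-y)$, and \eqref{k} reads
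\[
b(s)=-1-m(s)+\int_{\max\{s-1,0\}}^sb(r)\,dr,\qquad0\le s\le2.
\]
Its solution is $b(s)=-2e^s$ for $s\le1$ and $b(s)=-2e^s+(2s-1)e^{s-1}$ for $1<s\le2$. The jump at $s=1$ equals $1=m(1)/\lambda$. The controller is
\[
U(t)=-2X(t)+\int_0^1\big[b(2-y)+2(1-y)\big]u(y,t)\,dy+\int_0^1b(1-y)v(y,t)\,dy,
\]
and \eqref{decay} holds for every $\sigma\in(0,2)$.

\section{Conclusion}\label{sec:conclusion}

For the cascade \eqref{plant}, a known constant input delay amounts to a longer spatial interval on which the coefficients are extended by zero. One kernel equation and one product rule then give the stability theorem of~\cite{cxl}, for the same controller and under the same stabilizability assumption, with coefficients that are only bounded and measurable. It is natural to ask whether this device also shortens the analysis of plants with an additional state delay, such as those of~\cite{zq}.

\section{Appendix}

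\subsection{Proof of Proposition~\ref{prop}}

Let $0\le p<1$ and $\varphi\in C^1([p,1])$, and write $\hat x=\min\{x,1\}$. Apply the product rule to $k(z,z-s)\varphi(z-s)$ for $s+p\le z\le\min\{x,s+1\}$, and integrate over $s\in(0,x-p)$, as in Lemma~\ref{lem:V}. This shows that $R(x)=\int_p^{\hat x}k(x,\xi)\varphi(\xi)\,d\xi$ is Lipschitz on $[p,L]$, with
\begin{equation}\label{R}
R'(x)=k(x,p)\varphi(p)-\mathbf 1_{\{x>1\}}k(x,1)\varphi(1)+\int_p^{\hat x}\Big[\frac1\lambda c_k(x,\xi)\varphi(\xi)+k(x,\xi)\varphi'(\xi)\Big]d\xi
\end{equation}
almost everywhere.

Set $d=b_k+m$ and $h=c_k+f$. The choice $(p,\varphi)=(0,m)$ shows that $d$ is Lipschitz. The choice $(p,\varphi)=(y,f(\cdot,y))$ shows that $h$ is Lipschitz in $x$, uniformly in $y<1$, while $h=0$ for $y\ge1$. By \eqref{c}, $h$ is also Lipschitz in $y$, uniformly in $x$. With $s=x-y$ and $(1-s)_+=\max\{1-s,0\}$, equation \eqref{k} becomes
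\begin{equation}\label{split}
\lambda k(s+y,y)+m(s)=d(s)+\int_0^yh(s+r,r)\,dr-\int_0^{\min\{y,(1-s)_+\}}f(s+r,r)\,dr.
\end{equation}
The right-hand side is continuous. This proves the first claim, and the jump formulas follow from \eqref{blocks}.

We now know that $k$ is continuous apart from a jump on $x-y=1$, and that $c_k=h-f$ is continuous apart from a jump on $x=1$. By \eqref{R}, the function $d$ is piecewise $C^1$, with breaks only at $s=1$ and $s=2$. Likewise, $h_x$ is uniformly continuous on each region cut out by the lines $x=1$, $x=2$, $y=1$, and $x-y=1$. A characteristic meets each of the first three lines at most once. By dominated convergence, the first integral in \eqref{split} is therefore $C^1$ in $(s,y)$ on each of the sets $s\le1$ and $s\ge1$. The second integral is $C^1$ on each of the sets $x\le1$, $s\le1\le x$, and $s\ge1$. This proves the regularity claim.\hfill$\blacksquare$

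\end{document}
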